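# When Is the Complete Case Analysis Inadmissible? An Exact Difference Between Right-Censored and Missing Covariates in Normal Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A right-censored covariate is known to exceed its censoring time, whereas nothing is known about a missing one. When censoring may be informative and is not modeled, semiparametric theory generally assigns this knowledge no value. We determine exactly when it has value in finite samples. We work in the normal linear model, conditionally on the covariates, with censoring or missingness that is independent of the outcome given the covariates but otherwise arbitrary. With a missing covariate, the complete case estimator and $t$-test of every linear combination of coefficients are admissible. With a right-censored covariate, an observable sign condition separates two cases: either the complete case estimator is admissible, or a tuning-free median of three linear estimators has stochastically smaller absolute error at every parameter value. For the slope, the second case occurs exactly when some censoring time lies above the complete case regression of the censored covariate on the other covariates. We then also obtain an exact, uniformly more powerful test of zero slope, and a valid confidence interval that is never longer than the usual one. In large samples, under moment conditions, gains in mean squared error are confined to slopes of order $n^{-1/2}$, the range relevant to power calculations. In an exponential example with 83% censoring, the complete case test needs at least 3.25 times as many subjects as ours.

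**Some Key Words:** admissibility; censored covariate; informative censoring; missing data; order restriction; universal domination

**Short title:** Inadmissibility of the complete case analysis

## 1 Introduction

Studies of Huntington disease relate symptoms to the time remaining until diagnosis, and most participants leave before that diagnosis is made. In the Enroll-HD sample of Vazquez et al. (2024), time to diagnosis is right-censored for 83% of participants. Their reasons for leaving are seldom known and may be related to how close they are to diagnosis. The complete case (CC) analysis, which deletes them, stays valid as long as leaving is unrelated to the outcome given the covariates (Ashner and Garcia, 2023).

Vazquez et al. (2024) compared this problem with that of a missing covariate. They traced the differences to one piece of partial information: a censored value is larger than its censoring time. Yet under informative censoring their augmented estimators take the same form as those for a covariate missing not at random (Bartlett et al., 2014), and each needs a correct nuisance model to improve on the CC estimator. This raises a question. *If nothing is modeled, does the partial information ever allow an analysis that is uniformly better than deleting the censored subjects?*

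Existing theory suggests that it does not. Rigobon and Stoker (2007) showed that observations with a censored regressor generally carry zero semiparametric information. Efficient estimators have since been developed for noninformative censoring (Lee et al., 2024) and for informative censoring (Zhang et al., 2025). In the normal linear model with a continuous covariate and nonzero slope, however, the latter bound is the CC variance. The reason is that, by completeness of the normal family, an estimating function with mean zero at every covariate value beyond the censoring time must vanish on censored subjects. Tests that retain censored subjects are available (Qian et al., 2018), but we know of none proved to be more powerful than the CC test under every censoring mechanism.

We show that the answer is yes, and we find exactly when. Censoring confines the mean of the outcomes to the union of a convex cone and its negative (Section 2). This geometry yields an estimator, a test, and an interval that need no nuisance model (Section 3). We prove that they improve on their CC counterparts under an explicit condition, and that the CC estimator and test cannot be improved when the covariate is missing (Section 4). We then compute the size of the gains (Section 5) and give recommendations (Section 6).

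The closest earlier ideas concern inequalities of *known* direction. Lee (1981), Kelly (1989), and Hwang and Peddada (1994) showed that imposing order restrictions can reduce the error of each estimated normal mean. Cox (2024) used a translation argument to shorten the usual interval when one inequality is known. Here there is one inequality per censored subject, and their common direction is the unknown sign of the slope, so the parameter space is not convex. Our test applies the least favorable pair principle (Huber and Strassen, 1973; Goldenshluger et al., 2015). To our knowledge, the domination of the CC analysis and its exact characterization are new.

## 2 Framework for right-censoring and missingness

### 2.1 Notation and assumptions

For $n$ independent subjects, we consider

$$Y_i=\beta_XX_i+\beta_Z^TZ_i+\epsilon_i,\qquad \epsilon_i\sim\mathrm{Normal}(0,\sigma^2),\tag{1}$$

where $\beta=(\beta_X,\beta_Z^T)^T\in\mathbb R^p$ and $\sigma>0$ are unknown. In the right-censored covariate problem we observe $W=\min(X,C)$ and $\Delta=I(X\le C)$ in place of $X$. In the missing covariate problem, $\Delta$ indicates that $X$ is observed, and $W=X$ when it is. The error is independent of $(X,C,Z)$ in the first problem and of $(X,\Delta,Z)$ in the second. Nothing else is assumed about these variables. Time to diagnosis, $A-X$ with $A$ the current age, is covered by subtracting $A$ from both $X$ and $C$.

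We condition on the covariates, including the censoring times and indicators. Each unobserved $x_i$ is then an unknown parameter, which ranges over $(w_i,\infty)$ if censored and over $\mathbb R$ if missing. "Every parameter value" means every $(\beta,\sigma)$ and all such $x_i$. Admissibility always refers to this conditional model. Our inequalities for errors, power, and coverage hold for all $x_i$, so they also hold on average under any censoring mechanism.

Let $d_i=(w_i,z_i^T)^T$ and $G=\sum_i\delta_id_id_i^T$. We assume that $G$ is nonsingular and that $\nu=\sum_i\delta_i-p\ge1$. The target is $\psi=\ell^T\beta$ with $\ell\neq0$. Writing $\eta=G^{-1}\ell$ and $Y=(Y_1,\dots,Y_n)^T$, the CC estimator is

$$\widehat\psi_{\rm CC}=a^TY,\qquad a_i=\delta_id_i^T\eta .$$

Its variance is $\sigma^2v$, where $v=\|a\|^2$. Let $\widehat\sigma^2$ be the CC residual variance, and let $t$ be the $1-\alpha/2$ quantile of the $t_\nu$ distribution.

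An estimator is *admissible* if no other has mean squared error (MSE) at most as large everywhere and smaller somewhere. A level-$\alpha$ test is admissible if no other level-$\alpha$ test has power at least as large everywhere and larger somewhere. We say that $\widetilde\psi$ *universally dominates* $\widehat\psi_{\rm CC}$ if, at every parameter value,

$$\mathrm{pr}(|\widetilde\psi-\psi|>c)\le\mathrm{pr}(|\widehat\psi_{\rm CC}-\psi|>c)\quad\text{for all }c>0,\tag{2}$$

and its MSE is strictly smaller. Inequality (2) orders the risks under every loss that increases with the absolute error (Hwang, 1985).

### 2.2 What the censoring times say about the mean

Let $\mathcal V$ be the space of vectors $\mu\in\mathbb R^n$ for which some $b=(b_X,b_Z^T)^T$ gives $\mu_i=d_i^Tb$ at every complete case. This $b$ is unique, and $a^T\mu=\ell^Tb$. The estimator $\widehat\sigma$ depends only on the component of $Y$ orthogonal to $\mathcal V$, so it is independent of the component in $\mathcal V$.

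Let $\mathcal M\subset\mathcal V$ be the set of possible values of $E(Y)$. When $X$ is missing, $\mathcal M$ contains every $\mu\in\mathcal V$ with $b_X\ne0$. When $X$ is right-censored, the mean of $Y_i$ is $d_i^T\beta+\xi_i$, where $\xi_i=\beta_X(x_i-w_i)$ has the sign of $\beta_X$ for every censored subject. The closures of $\mathcal M$ in the two problems are therefore

$$\overline{\mathcal M}^{\rm miss}=\mathcal V,\qquad\overline{\mathcal M}^{\rm cens}=\mathcal C\cup(-\mathcal C),\tag{3}$$

where

$$\mathcal C=\{\mu:\ \mu_i=d_i^Tb+\xi_i,\ \ b_X\ge0,\ \ \xi_i\ge0,\ \ \delta_i\xi_i=0\}.$$

In both problems $\mathcal M$ contains an open subset of $\mathcal V$. By completeness, $\widehat\psi_{\rm CC}$ is thus the minimum variance unbiased estimator in both, and the difference in (3) can only benefit a biased estimator.

## 3 Procedures that use the censoring times

### 3.1 Screened naive (SN) estimator of the slope

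The naive estimator treats every $w_i$ as if it were $x_i$. We first screen the censored subjects. With $u_+=\max(u,0)$, define

$$I_{\rm CC}=\min_\gamma\sum_i\delta_i(w_i-z_i^T\gamma)^2,$$

$$I_{\rm SN}=\min_\gamma\sum_i\big\{\delta_i(w_i-z_i^T\gamma)^2+(1-\delta_i)(w_i-z_i^T\gamma)_+^2\big\},$$

with minimizers $\widehat\gamma$ and $\widetilde\gamma$. Clearly $I_{\rm SN}\ge I_{\rm CC}$, and the inequality is strict exactly when

$$w_i>z_i^T\widehat\gamma\quad\text{for at least one censored subject.}\tag{4}$$

Let $r_i=\delta_i(w_i-z_i^T\widetilde\gamma)+(1-\delta_i)(w_i-z_i^T\widetilde\gamma)_+$, and set $\widehat\beta_{\rm SN}=r^TY/I_{\rm SN}$. This is the naive least squares slope computed after deleting the censored subjects with $w_i\le z_i^T\widetilde\gamma$.

The first-order condition for $\widetilde\gamma$ is $\sum_ir_iz_i=0$, and it implies $\sum_ir_iw_i=\|r\|^2=I_{\rm SN}$. Hence

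$$\widehat\beta_{\rm SN}\sim\mathrm{Normal}(\kappa\beta_X,\ \sigma^2/I_{\rm SN}),\qquad\kappa=1+\frac{\sum_i(1-\delta_i)r_i(x_i-w_i)}{I_{\rm SN}}\ge1.\tag{5}$$

The SN estimator is biased, but screening ensures that its bias points away from zero.

### 3.2 Bracketed complete case (BCC) estimator

Let $q_+$ and $q_-$ be the Euclidean projections of $a$ onto $\mathcal C$ and $-\mathcal C$. The expectations of $q_+^TY$ and $q_-^TY$ lie on opposite sides of $\psi$, though we do not know which is the larger. We define

$$\widehat\psi_{\rm BCC}=\mathrm{median}\big(q_-^TY,\ \widehat\psi_{\rm CC},\ q_+^TY\big).$$

For the slope, we show in Section S.2 that this reduces to

$$\widehat\beta_{\rm BCC}=\mathrm{median}\big(0,\ \widehat\beta_{\rm CC},\ \widehat\beta_{\rm SN}\big).\tag{6}$$

Each projection requires only a convex program in $p$ variables. Minimize

$$\sum_i\big\{\delta_i(d_i^Tb)^2+(1-\delta_i)(\pm d_i^Tb)_+^2\big\}-2\ell^Tb\quad\text{subject to }\pm b_X\ge0.$$

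The $i$th entry of $q_\pm$ is then $d_i^Tb$ if $\delta_i=1$ or $\pm d_i^Tb>0$, and is zero otherwise.

### 3.3 Test and confidence interval for the slope

The *SN test* rejects $\beta_X=0$ when $|T_{\rm SN}|>t$, where $T_{\rm SN}=I_{\rm SN}^{1/2}\widehat\beta_{\rm SN}/\widehat\sigma$.

For $j\in\{\rm CC,SN\}$, let $L_j$ and $U_j$ be the endpoints $\widehat\beta_j\mp t\widehat\sigma I_j^{-1/2}$. The *BCC interval* is

$$\big[\mathrm{median}(0,L_{\rm CC},L_{\rm SN}),\ \ \mathrm{median}(0,U_{\rm CC},U_{\rm SN})\big],$$

with the point zero removed if the SN test rejects. On each half-line it coincides with the interval of Cox (2024) for the inequality that holds there. It is empty only when $[L_{\rm CC},U_{\rm CC}]$ and $[L_{\rm SN},U_{\rm SN}]$ lie on opposite sides of zero.

## 4 Admissibility, domination, and asymptotic properties

We begin with estimation. All proofs are in the Supplementary Material.

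**Theorem 1.** *Assume the model of Section 2.1.*

1. *If $X$ is missing, $\widehat\psi_{\rm CC}$ is admissible for every $\psi$.*
2. *Suppose $X$ is right-censored, and consider $\eta_X$, the first entry of $\eta$, together with the numbers $-d_i^T\eta$ for the censored subjects. If these are all nonnegative or all nonpositive, then $\widehat\psi_{\rm CC}$ is admissible and equals $\widehat\psi_{\rm BCC}$. Otherwise $\widehat\psi_{\rm BCC}$ universally dominates $\widehat\psi_{\rm CC}$, and $\widehat\psi_{\rm BCC}\pm t\widehat\sigma v^{1/2}$ has coverage at least $1-\alpha$.*
3. *For $\psi=\beta_X$, domination occurs exactly when (4) holds. At $\beta_X=0$, with $\rho=(I_{\rm CC}/I_{\rm SN})^{1/2}$,*

$$\frac{\mathrm{MSE}(\widehat\beta_{\rm BCC})}{\mathrm{MSE}(\widehat\beta_{\rm CC})}=\frac{\rho^2}{2}+\frac{\arcsin\rho-\rho(1-\rho^2)^{1/2}}{\pi}.\tag{7}$$

Condition (4) is mild. When $Z$ is only an intercept, it asks that one censoring time exceed the average uncensored value. The theorem also covers coefficients of fully observed covariates. For example, let $Z$ consist of an intercept and a treatment indicator, and let $\psi$ be the treatment effect. If the uncensored values of $X$ have the same average in both arms, then $\eta_X=0$, and the CC estimator is dominated as soon as each arm contains a censored subject.

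The absence of any case between admissibility and universal domination does not depend on the mean being linear in $X$.

**Theorem 2.** *Replace the mean in (1) by $\beta^Tg(X,Z)$ for a known function $g$, where $X$ may be a vector. Suppose that each incomplete $x_i$ is known only to lie in a given nonempty set. Define $G$, $a$, $\mathcal V$, and $\mathcal M$ as before, with $d_i=g(x_i,z_i)$ for the complete cases and $G$ nonsingular. Then $\widehat\psi_{\rm CC}$ is admissible if $a\in\overline{\mathcal M}$ and is universally dominated otherwise.*

Theorem 2 covers polynomials, fixed-knot splines, interactions, and interval censoring. Its proof is constructive, although we claim no particular size for the gain. We turn next to inference.

**Theorem 3.** *Assume the model of Section 2.1. In parts 1–3, $X$ is right-censored.*

1. *$T_{\rm SN}$ has the $t_\nu$ distribution with noncentrality $\kappa\beta_XI_{\rm SN}^{1/2}/\sigma$. The SN test has size exactly $\alpha$. Under (4), it is strictly more powerful than the CC $t$-test at every alternative.*
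2. *Fix $\sigma$ and $\beta_*>0$, and put $\lambda=\beta_*I_{\rm SN}^{1/2}/\sigma$ and $c_\alpha=\Phi^{-1}(1-\alpha/2)$. For any level-$\alpha$ test of $\beta_X=0$, the infimum of the power over alternatives with $|\beta_X|=\beta_*$ is at most $\Phi(\lambda-c_\alpha)+\Phi(-\lambda-c_\alpha)$. The SN test attains this bound when $(\widehat\sigma,t)$ is replaced by $(\sigma,c_\alpha)$.*
3. *The BCC interval has coverage at least $1-\alpha$, is never longer than the CC interval, and excludes zero exactly when the SN test rejects. Under (4), it is strictly shorter with positive probability.*
4. *If $X$ is missing, the two-sided CC $t$-test of every hypothesis $\psi=\psi_0$ is admissible. If $X$ is right-censored, the same holds for every such hypothesis other than $\beta_X=0$.*

Thus the hypothesis of no association is the only one of these whose CC test can be uniformly improved. Apart from the cost of estimating $\sigma$, the SN test has the best power that can be guaranteed without modeling the censoring mechanism. Our last result reconciles these findings with semiparametric theory and relaxes normality.

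**Theorem 4.** *Let $(X_i,C_i,Z_i)$ be independent and identically distributed. With $D=(W,Z^T)^T$, assume that $E\|D\|^2<\infty$ and that $E(\Delta DD^T)$ is nonsingular. The following hold for almost every covariate sequence.*

1. *The ratio $I_{\rm SN}/I_{\rm CC}$ converges to*
$$\mathcal E=\frac{\min_\gamma E\{\Delta(W-Z^T\gamma)^2+(1-\Delta)(W-Z^T\gamma)_+^2\}}{\min_\gamma E\{\Delta(W-Z^T\gamma)^2\}}.$$
2. *Let $\widetilde\psi_n$ be any estimators whose MSE never exceeds that of $\widehat\psi_{\rm CC}$. If $\sigma$ is fixed and $n^{1/2}|\beta_X|\to\infty$, the ratio of the two MSEs tends to one.*
3. *Suppose the errors instead have any fixed distribution with mean zero and finite positive variance. Then the size of the SN test tends to $\alpha$, and (2) holds for $\widehat\beta_{\rm BCC}$ up to a term that tends to zero uniformly in $c$, $\beta$, and the unobserved $x_i$.*

When $\mathcal E>1$, the limit of (7) is below one, so $\widehat\beta_{\rm BCC}$ is superefficient at zero slope. Unlike Hodges' estimator, it pays for this at no other parameter value. Part 2 shows that no estimator that is safe in this sense can keep a first-order gain at a fixed nonzero slope.

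## 5 Numerical illustration

Let $Z$ be an intercept, let $W$ be standard exponential, and let $\Delta$ be independent of $W$ with $\mathrm{pr}(\Delta=1)=\pi_1$. Independent exponential $X$ and $C$ produce this distribution, as do many informative mechanisms.

For $\gamma\ge0$, the objective in the numerator of $\mathcal E$ is $\pi_1\{1+(\gamma-1)^2\}+2(1-\pi_1)e^{-\gamma}$, and the denominator is $\pi_1$. The minimizer is $\gamma=1+\omega$, which gives

$$\mathcal E=(1+\omega)^2,\qquad\text{where }\ \omega e^{1+\omega}=(1-\pi_1)/\pi_1.$$

The efficiency of the SN test relative to the CC test is the ratio of squared noncentralities, $\kappa^2I_{\rm SN}/I_{\rm CC}$. Its limit inferior is at least $\mathcal E$ under every mechanism. If censoring happens to be independent, then $E(X-W\mid W,\Delta=0)=1/\pi_1$, so $\kappa\to1+\omega/(\pi_1\mathcal E)$. Table 1 evaluates these formulas.

**Table 1.** Large-sample gains over the CC analysis in the exponential example. Power is for $\alpha=0.05$, at a slope where the CC test has power 0.50.

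| Censoring rate | Guaranteed efficiency $\mathcal E$ | Efficiency under independent censoring | Guaranteed power | MSE ratio (7) at zero slope |
|---|---|---|---|---|
| 25% | 1.23 | 1.54 | 0.59 | 0.64 |
| 50% | 1.63 | 2.94 | 0.71 | 0.44 |
| 70% | 2.29 | 6.99 | 0.84 | 0.29 |
| 83% | 3.25 | 19.6 | 0.94 | 0.19 |

The last row uses the censoring rate of Enroll-HD, but it is not an analysis of those data. The gain in an actual study depends on where its censoring times fall. Its guaranteed size, $I_{\rm SN}/I_{\rm CC}$, can be computed before any outcome is examined.

## 6 Discussion

Right-censored and missing covariates differ even when the mechanism is left entirely unspecified. When model (1) is credible and censoring is unrelated to the outcome given the covariates, our recommendations are as follows.

1. **Testing for association.** Use the SN test. It is exact and never less powerful than the CC test.
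2. **Estimation.** Use the BCC estimator, and the BCC interval for the slope, unless exact unbiasedness is required. Do not report $\widehat\beta_{\rm SN}$ as an estimate, because $\kappa$ can be large.
3. **Strong effects or missing covariates.** For a slope many standard errors from zero, or for a missing covariate of unrestricted range, an appreciable uniform gain needs further assumptions. The augmented and likelihood estimators of Vazquez et al. (2024) are designed for that situation.

Our results do not cover outcome-dependent censoring or heteroscedastic errors, and we do not claim that the BCC estimator is itself admissible. When (4) fails, part 2 of Theorem 3 limits any gain in worst-case power to the cost of estimating $\sigma$. Whether the CC $t$-test of zero slope is then exactly admissible remains open.

# Supplementary Material

Throughout, $Y\sim\mathrm{Normal}(\mu,\sigma^2I_n)$ and $\psi=a^T\mu$ unless stated otherwise. We write $\phi$ for the standard normal density and $\bar\Phi=1-\Phi$.

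## S.1 Supporting lemmas

**Lemma 1.** *Let $\mathcal Q\subset\mathbb R^n$ be compact, with $a\notin\mathcal Q$. Suppose that*

$$q^T(a-q')\ge0\quad\text{for all }q,q'\in\mathcal Q,\tag{S.1}$$

$$\min_{q\in\mathcal Q}q^T\mu\le\psi\le\max_{q\in\mathcal Q}q^T\mu.\tag{S.2}$$

*Put $T=a^TY$, $L=\min_{\mathcal Q}q^TY$, and $U=\max_{\mathcal Q}q^TY$. Then $\widetilde T=\mathrm{median}(L,T,U)$ satisfies (2) and has strictly smaller MSE than $T$.*

*Proof.* The two estimators differ only on the disjoint events $\{T<L\}$ and $\{T>U\}$. On the first, $\widetilde T=L$, and almost surely

$$I(|\widetilde T-\psi|>c)-I(|T-\psi|>c)=I(A_c)-I(B_c),$$

where $A_c=\{T<\psi+c<L\}$ and $B_c=\{T<\psi-c\le L\}$. We show that $\mathrm{pr}(A_c)\le\mathrm{pr}(B_c)$. The event $\{T>U\}$ is handled by replacing $Y$ with $-Y$.

By (S.2), we can choose $q\in\mathcal Q$ with $q^T\mu\le\psi$. If $q=0$, then $L\le0\le\psi$ and $A_c$ is empty. Otherwise (S.1) gives $k=q^Ta\ge\|q\|^2>0$. Consider the translation $y^*=y-2cq/k$ of a point $y\in A_c$. We have

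$$a^Ty^*=a^Ty-2c<\psi-c.$$

For every $q'\in\mathcal Q$, (S.1) gives $q^Tq'\le k$, and so

$$q'^Ty^*\ge q'^Ty-2c>\psi-c.$$

Thus $y^*\in B_c$. Moreover, $q^T(y-\mu)>c$ on $A_c$, so

$$\|y^*-\mu\|^2-\|y-\mu\|^2=-\frac{4c}{k}q^T(y-\mu)+\frac{4c^2\|q\|^2}{k^2}<0.$$

The translation therefore maps $A_c$ into $B_c$, preserves volume, and strictly increases the density. Hence $\mathrm{pr}(A_c)\le\mathrm{pr}(B_c)$, with strict inequality unless both are zero. This proves (2).

For strictness of the MSE, (S.1) gives $\|a\|^2-a^Tq\ge\|a-q\|^2>0$ for all $q\in\mathcal Q$. So $T<L$ at $y=-a$, and by continuity on a neighborhood of that point. Consequently,

$$\int_0^\infty\{\mathrm{pr}(A_c)+\mathrm{pr}(B_c)\}\,dc=E(L-T)_+>0.$$

Inequality (2) is thus strict for a set of $c$ of positive measure. Integrating it against $2c\,dc$ completes the proof. ∎

We also use the following form of the admissibility of a normal observation (Blyth, 1951).

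**Fact.** *If $S\sim\mathrm{Normal}(h,1)$ and a possibly randomized estimator $T$ has MSE at most one for all $h\in\mathbb R$, then $T=S$ almost surely.*

Indeed, $(T+S)/2$ has MSE at most $1-E(T-S)^2/4$, so any other $T$ would contradict the admissibility of $S$.

**Lemma 2.** *If $\mathcal M$ is closed under multiplication by real scalars and $a\in\overline{\mathcal M}$, then $a^TY$ is admissible.*

*Proof.* Fix $\sigma$, and let $\widetilde\psi$ have MSE at most $\sigma^2v$ on $\mathcal M$. By Fatou's lemma the bound extends to $\overline{\mathcal M}$, which contains the line $\mu=h\sigma a/v^{1/2}$. On this line $S=a^TY/(\sigma v^{1/2})$ is $\mathrm{Normal}(h,1)$. The component of $Y$ orthogonal to $a$ is independent of $S$, with a distribution free of $h$. The Fact gives $\widetilde\psi=a^TY$ almost everywhere. ∎

## S.2 Proof of Theorem 1

**Admissibility.** In both problems, multiplying $\beta$ by a scalar multiplies $\mu$ by that scalar, so Lemma 2 is available. Since $a\in\mathcal V$, part 1 follows from (3).

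In the coordinates defining $\mathcal C$, the vector $a$ has $b=\eta$ and $\xi_i=-d_i^T\eta$ for the censored subjects. The sign condition in part 2 therefore says that $a\in\mathcal C\cup(-\mathcal C)$. In that case Lemma 2 gives admissibility. Also one of $q_\pm$ equals $a$, so the median equals $\widehat\psi_{\rm CC}$.

**Domination.** Otherwise $a\notin\mathcal Q=\{q_+,q_-\}$. The projections onto the closed convex cones $\pm\mathcal C$ are characterized by $q_\pm\in\pm\mathcal C$ and

$$(a-q_\pm)^Tq_\pm=0,\qquad(a-q_\pm)^Tu\le0\quad\text{for all }u\in\pm\mathcal C.\tag{S.3}$$

Since $-q_\mp\in\pm\mathcal C$, taking $u=-q_\mp$ gives $q_\mp^T(a-q_\pm)\ge0$. Together with the equalities in (S.3), this is (S.1).

If $\mu\in\mathcal C$, taking $u=\pm\mu$ gives $q_-^T\mu\le\psi\le q_+^T\mu$. If $\mu\in-\mathcal C$, both inequalities reverse. So (S.2) holds, and Lemma 1 proves domination.

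Because $a,q_\pm\in\mathcal V$, both estimators are independent of $\widehat\sigma$. Applying (2) conditionally, with $c=t\widehat\sigma v^{1/2}$, gives the coverage statement.

**The slope.** Here $\eta=(1,-\widehat\gamma^T)^T/I_{\rm CC}$. Thus $\eta_X>0$, and the sign condition fails exactly under (4). Since $a^Tu=b_X\le0$ for $u\in-\mathcal C$, (S.3) gives $q_-=0$.

The vector $q=r/I_{\rm SN}$ belongs to $\mathcal C$, with $b=(1,-\widetilde\gamma^T)^T/I_{\rm SN}$ and $\xi_i=(1-\delta_i)(z_i^T\widetilde\gamma-w_i)_+/I_{\rm SN}$. For any $u\in\mathcal C$ with coordinates $(b,\xi)$, the identities preceding (5) give

$$(a-q)^Tu=-\sum_ir_i\xi_i/I_{\rm SN}\le0,$$

with equality at $u=q$. Hence $q_+=r/I_{\rm SN}$, which proves (6). Also $a^Tq_+=\|q_+\|^2=1/I_{\rm SN}$, so $\widehat\beta_{\rm CC}$ and $\widehat\beta_{\rm SN}$ have correlation $\rho$.

At $\beta_X=0$, divide both estimators by $\sigma I_{\rm CC}^{-1/2}$. They are then distributed as $R\cos\varphi$ and $R\rho\cos(\varphi-\theta)$, where $\theta=\arccos\rho$, the angle $\varphi$ is uniform and independent of $R$, and $ER^2=2$. Both are positive when $\theta-\pi/2<\varphi<\pi/2$. Their difference is $R\sin\theta\sin(\theta-\varphi)$, so the second is the smaller when $\varphi<\theta$. The median is zero when their signs differ. By symmetry, the MSE ratio is

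$$\frac2\pi\left\{\rho^2\int_{\theta-\pi/2}^{\theta}\cos^2(\varphi-\theta)\,d\varphi+\int_\theta^{\pi/2}\cos^2\varphi\,d\varphi\right\},$$

which equals (7). ∎

## S.3 Proof of Theorem 2

The set $\mathcal M\subset\mathcal V$ is again closed under scalar multiplication, so Lemma 2 covers the case $a\in\overline{\mathcal M}$.

Suppose $a\notin\overline{\mathcal M}$, and let $\Pi_0$ be the orthogonal projection onto $\mathcal V\cap a^\perp$. There is a finite $s>0$ such that

$$|a^T\mu|\le s\|\Pi_0\mu\|\quad\text{for all }\mu\in\mathcal M.\tag{S.4}$$

Otherwise, rescaling would give $\mu_j\in\mathcal M$ with $a^T\mu_j=v$ and $\Pi_0\mu_j\to0$, and hence $\mu_j\to a$.

Put $\tau=v/(v+s^2)$ and

$$\mathcal Q=\{(1-\tau)a+\tau u:\ u\in\mathcal V\cap a^\perp,\ \|u\|\le s\}.$$

Then $a\notin\mathcal Q$. For two members $q,q'$ built from $u,u'$,

$$q^T(a-q')=\tau\{(1-\tau)v-\tau u^Tu'\}\ge\tau\{(1-\tau)v-\tau s^2\}=0.$$

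The values $q^T\mu$ fill the interval $(1-\tau)\psi\pm\tau s\|\Pi_0\mu\|$, which contains $\psi$ by (S.4). Lemma 1 now shows that

$$(1-\tau)\widehat\psi_{\rm CC}+\tau\,\mathrm{median}\big(-s\|\Pi_0Y\|,\ \widehat\psi_{\rm CC},\ s\|\Pi_0Y\|\big)$$

universally dominates $\widehat\psi_{\rm CC}$. ∎

## S.4 Proof of Theorem 3

### S.4.1 Size and power

Since $r\in\mathcal V$, the estimator $\widehat\beta_{\rm SN}$ is independent of $\widehat\sigma$. The distribution of $T_{\rm SN}$ follows from (5). The CC statistic has the same degrees of freedom and noncentrality $\beta_XI_{\rm CC}^{1/2}/\sigma$. The power of a two-sided $t$-test is strictly increasing in the absolute noncentrality, which proves part 1.

### S.4.2 The bound on guaranteed power

Set $x_i^*=\max(w_i,z_i^T\widetilde\gamma)$ for censored subjects and $x_i^*=w_i$ otherwise. Then $r_i=x_i^*-z_i^T\widetilde\gamma$, so $\pm\beta_*r$ are limits of mean vectors with $\beta_X=\pm\beta_*$.

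Power is continuous in $\mu$. The infimum in part 2 is therefore at most the average of the powers at these two points. The likelihood ratio of their equal mixture to the null point $\mu=0$ is proportional to $\cosh(\beta_*r^TY/\sigma^2)$. By the Neyman–Pearson lemma, the average power is maximized by rejecting when $|r^TY|>c_\alpha\sigma\|r\|$. This test has the stated power at both points. It has at least that power at every alternative with $|\beta_X|=\beta_*$, because $\kappa\ge1$.

### S.4.3 The confidence interval

If (4) fails, the BCC and CC intervals coincide. Assume that it holds, so that $\rho<1$.

**Length.** The median is nondecreasing in each argument and commutes with translations. Each of the three upper endpoints exceeds the corresponding lower endpoint by at most the CC length, so the same is true of their medians. On the event $0<L_{\rm SN}<U_{\rm SN}<L_{\rm CC}$, which has positive probability, the BCC interval is the shorter interval $[L_{\rm SN},U_{\rm SN}]$.

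**Coverage at zero.** If $L_{\rm SN}\le0\le U_{\rm SN}$, the lower median is at most zero and the upper median is at least zero. So zero is covered exactly when the SN test accepts.

**Coverage elsewhere.** By symmetry, let $\beta_X>0$. The inequality needed here is Theorem 1 of Cox (2024), and we include a short proof. Condition on $\widehat\sigma$. Put $c=t\widehat\sigma/\sigma$ and $\zeta=(\kappa-1)\beta_XI_{\rm SN}^{1/2}/\sigma\ge0$. Let $N_1$ and $N_2$ be the centered and standardized CC and SN estimators, which have correlation $\rho$.

The interval misses $\beta_X$ when both $L_j$ exceed it or when some $U_j$ is below it. This event is

$$\{N_1>c,\ N_2>c-\zeta\}\cup\{N_1<-c\}\cup\{N_2<-c-\zeta\}.$$

By the symmetry $N\mapsto-N$, its probability is $2\bar\Phi(c)-F(\zeta)$, where

$$F(\zeta)=\mathrm{pr}(N_1>c,\ N_2\le c-\zeta)-\mathrm{pr}(N_1\le c,\ N_2>c+\zeta).$$

Exchangeability gives $F(0)=0$, and clearly $F(\infty)=0$. With $s=(1-\rho^2)^{1/2}$, $k=c(1-\rho)/s$, and $y=\rho\zeta/s$,

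$$F'(\zeta)=\phi(c+\zeta)\bar\Phi(y-k)-\phi(c-\zeta)\bar\Phi(y+k).$$

This has the sign of $\int_{y-k}^{y+k}\phi(u)/\bar\Phi(u)\,du-2c\zeta$, which is positive at $\zeta=0$. The normal hazard $\phi/\bar\Phi$ has derivative below one. The derivative of this expression in $\zeta$ is therefore less than

$$2k\rho/s-2c=-2c/(1+\rho)<0.$$

So $F$ first increases and then decreases, and hence $F\ge0$. Finally, $E\{2\bar\Phi(t\widehat\sigma/\sigma)\}=\alpha$, which proves part 3.

### S.4.4 Admissibility of the remaining tests

**Hypotheses other than $\beta_X=0$.** The hyperplane $\ell^Tb=\psi_0$ contains a point with $b_X\ne0$, say $b_X>0$. Restrict $\mu$ to the interior of $\mathcal C$ relative to $\mathcal V$ when $X$ is censored, and to $\{\mu\in\mathcal V:b_X>0\}$ when $X$ is missing. Both sets lie in $\mathcal M$.

The natural parameters $(\mu/\sigma^2,-1/(2\sigma^2))$ then fill an open convex set. The quantity $(\psi-\psi_0)/\sigma^2$ is a linear function of them that takes both signs. In such an exponential family, the two-sided conditional test is uniformly most powerful unbiased (Lehmann and Romano, 2005, Theorem 4.4.1). This test does not depend on the open set. It is the usual $t$-test in the linear model $\mathcal V$, which is the CC $t$-test.

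A level-$\alpha$ competitor with at least the CC power is unbiased on this submodel, so it has exactly the CC power there. Power functions are analytic in the natural parameters, so the two agree everywhere.

**The hypothesis $\beta_X=0$ with $X$ missing.** We adapt the argument of Stein (1956). Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $H=\Pi+\nu aa^T/(t^2v)$. The CC test rejects on $\mathcal R=\{y:y^THy>\|y\|^2\}$.

For $y_0\in\mathcal R$, put $\mu_0=Hy_0\in\mathcal V$. Then $a^T\mu_0=(1+\nu/t^2)a^Ty_0\ne0$, so $\mu_0$ is an alternative. The set

$$\{y:\ 2\mu_0^Ty-y_0^THy_0>\|y\|^2\}$$

is an open ball centered at $\mu_0$, of radius $R$ say, and it contains $y_0$. It lies in $\mathcal R$ because $(y-y_0)^TH(y-y_0)\ge0$. As $\sigma\to0$, the CC type II error at $\mu_0$ is thus at most

$$\mathrm{pr}(\sigma^2\chi_n^2\ge R^2)=\exp[-\{1+o(1)\}R^2/(2\sigma^2)].$$

Suppose a competitor accepts with positive probability on a subset of the ball of positive measure. It then does so within some smaller radius $R'<R$. Its type II error at $\mu_0$ is at least a positive constant times $\sigma^{-n}\exp\{-R'^2/(2\sigma^2)\}$, which exceeds the CC error for small $\sigma$.

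Countably many such balls cover $\mathcal R$. A test with at least the CC power must therefore reject almost everywhere on $\mathcal R$. If it has level $\alpha$, it must accept almost everywhere outside $\mathcal R$. ∎

## S.5 Proof of Theorem 4

**Part 1.** Divided by $n$, the objectives defining $I_{\rm CC}$ and $I_{\rm SN}$ are convex. By the strong law, they converge almost surely at all rational $\gamma$, and hence locally uniformly. Their limits are strictly convex and coercive, because $E(\Delta DD^T)$ is positive definite. The minima and the minimizers therefore converge.

**Part 2.** We follow the local admissibility argument of Hájek (1972). The main step is to find a suitable line inside the model. Let $\eta^*=\eta/v^{1/2}$. Then

$$\|\eta^*\|=O(n^{-1/2}),\qquad\sum_i\delta_i(d_i^T\eta^*)^2=1,\qquad\ell^T\eta^*=v^{1/2}.$$

Put $\varepsilon_n=(n^{1/2}|\beta_X|)^{-1/2}$, and call a censored subject *close* if $x_i-w_i\le\varepsilon_n\|d_i\|$. Define $u_i=d_i^T\eta^*$ for complete and close subjects, and $u_i=0$ for the others.

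We have $\varepsilon_n\to0$, and $X>W$ when $\Delta=0$. The strong law at each fixed rational threshold, followed by dominated convergence, gives $n^{-1}\sum_{\rm close}\|d_i\|^2\to0$. Thus $\|u\|\to1$.

Fix $h\in\mathbb R$. The vector $\mu+h\sigma u$ has coefficient $\beta+h\sigma\eta^*$ and target $\psi+h\sigma v^{1/2}$. Its $\xi_i$ is unchanged for close subjects. For the other censored subjects, $\xi_i$ changes by $-h\sigma d_i^T\eta^*$, while $|\xi_i|>|\beta_X|\varepsilon_n\|d_i\|$. Since $n^{1/2}|\beta_X|\varepsilon_n\to\infty$, neither the slope nor any $\xi_i$ changes sign for large $n$. Hence $\mu+h\sigma u\in\mathcal M$ eventually.

Let $T_n=(\widetilde\psi_n-\psi)/(\sigma v^{1/2})$ and $S_n=u^T(Y-\mu)/\sigma$. Expressed as an expectation under $\mu$, the MSE bound at $\mu+h\sigma u$ reads

$$E\{(T_n-h)^2\exp(hS_n-h^2\|u\|^2/2)\}\le1.$$

The case $h=0$ shows that $T_n$ is tight. Any subsequence thus has a further subsequence along which $(T_n,S_n)$ converges in distribution to some $(T,S)$, with $S$ standard normal. By Fatou's lemma,

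$$E\{(T-h)^2e^{hS-h^2/2}\}\le1\quad\text{for every }h.$$

This says that $T$ is a randomized estimator of $h$, based on $S\sim\mathrm{Normal}(h,1)$, with MSE at most one. The Fact gives $T=S$. Hence $\liminf ET_n^2\ge1$ along the subsequence, and it follows that $ET_n^2\to1$.

**Part 3.** Finite second moments give $\max_{i\le n}\|d_i\|=o(n^{1/2})$ almost surely, and $\widehat\gamma$ and $\widetilde\gamma$ are bounded by part 1. The largest entries, in absolute value, of $a/\|a\|$ and $r/\|r\|$ therefore tend to zero. By the Lindeberg theorem,

$$(N_1,N_2)=\left(\frac{a^T\epsilon}{\sigma\|a\|},\ \frac{r^T\epsilon}{\sigma\|r\|}\right)$$

converges to a standard bivariate normal pair with correlation $\mathcal E^{-1/2}$. The limit has continuous marginals, so the convergence is uniform over rectangles. The distribution of $(N_1,N_2)$ involves neither $\beta$ nor the unobserved $x_i$.

By (6), each event in (2) is a union of a bounded number of disjoint, possibly unbounded rectangles in $(N_1,N_2)$. Its probability thus differs from the value under normal errors by a term that tends to zero uniformly in $c$, $\beta$, and the $x_i$. Theorem 1 then gives the claim about (2).

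Finally, $\widehat\sigma\to\sigma$ in probability, and $T_{\rm SN}=N_2\sigma/\widehat\sigma$ when $\beta_X=0$. The size of the SN test therefore tends to $\alpha$. ∎
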